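\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{Truthful-in-Expectation Spectrum Auctions: A Short Proof of the $1-1/e$ Bound Against the Integer Programming Benchmark}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun et al.\ proposed spectrum auctions with spatial and temporal reuse, and claimed a $1-1/e$ fraction of the optimum of their integer program. We give a short proof that a polynomial-time auction with conflict-free outcomes attains this bound in expectation, for any number of channels and any pattern of spatial interference. When only valuations are private, the auction is bid monotone and truthful in expectation. The bound holds for social efficiency or, under independent regular valuations, for revenue. A deterministic allocation method attains the same weight bound. We change the linear relaxation, because the original algorithms miss the bound on a three-request instance. We do not recover the further claim that one method is both deterministic and monotone, except for point locations with a fixed number of channels and a bounded ratio of interference radii.
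\end{abstract}

\section{Introduction}

A spectrum auction lets a license holder lease idle channels to secondary users. Its designer meets two difficulties. First, buyers who are far apart in space or time can share a channel, which makes the best allocation hard to compute. Second, replacing the best allocation by an approximate one may reward false bids.

Truthful auctions with spatial reuse were studied in \cite{zhou,hkv}. Sun et al.\ \cite{sun} treated spatial and temporal reuse together, through an integer program called IP(1). Their main claim is a truthful auction worth at least $1-1/e$ times its optimum. They round a relaxation with a variable for each request, channel and time slice, and derandomize the rounding in two ways (DCA and MDCA). To obtain polynomial-time payments, they then use DCA inside the ellipsoid method on an exponentially large dual program, following \cite{ls}. The result is their mechanism CATE.

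We replace this chain by one lottery per channel. In order of arrival, each request takes its share of the lottery tickets and avoids those held by conflicting requests. One ticket is drawn for each channel. The winning probabilities have a product formula, so one more coin per winner makes them exactly proportional to the fractional solution. Time slices, the dual program and the separation oracle all disappear, and truthfulness no longer depends on derandomization. The tools are known, chiefly from interval scheduling \cite{bgns,bcfn} and from Archer et al.\ \cite{aptt}. What we observe is that the constraints of IP(1) at arrival times suffice for these tools, whatever the spatial interference.

With $m$ channels, we obtain conflict-free allocations worth at least
\[
\alpha=1-(1-1/m)^m>1-1/e
\]
times the optimum of IP(1). They can be found by randomized rounding (Theorem~\ref{th:round}), deterministically (Theorem~\ref{th:det}), or by a bid-monotone auction that is truthful in expectation for private valuations (Theorem~\ref{th:main}, the main result). These are the guarantees that \cite{sun} claims against IP(1) for its rounding, for DCA and for CATE.

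Two limits should be stated. First, IP(1) demands more than the absence of conflicts. Like the algorithms of \cite{sun}, ours enforce only the absence of conflicts and use IP(1) as the benchmark. Theorem~\ref{th:hard} shows that strengthening either side is NP-hard. Second, \emph{we fall short of the claim made for MDCA}, that the ratio can be attained by a method that is deterministic and monotone at once. MDCA as listed misses the ratio, and we prove the claim only in a special case (Theorem~\ref{th:point}).

Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:frame} handles incentives. Section~\ref{sec:alloc} proves the results. Section~\ref{sec:ex} shows why the relaxation had to change. Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Spectrum Auction Model}

There are $m$ channels and $n$ requests, one per buyer. Request $i$ has a location, a time interval $I_i=[a_i,d_i)$ of length $t_i>0$, a valuation $v_i\ge0$ and a bid $b_i\ge0$. We number the requests so that $a_1\le\dots\le a_n$. Put $c_{ij}=1$ if channel $j$ is licensed at the location of $i$, and $c_{ij}=0$ otherwise.

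Two requests \emph{conflict} on channel $j$ if their intervals meet and their locations interfere. In the \emph{Point model}, locations interfere when their distance is less than $2R_j$, where $R_j>0$ is the radius of the channel. In the \emph{Area model}, locations are regions and interfere when they meet. Our main result allows any symmetric interference relation on each channel.

An \emph{allocation} gives each request at most one channel licensed at its location. It is \emph{conflict-free} if no two requests receive a channel on which they conflict.

\subsection{Problem Formulation}

Only valuations are private. (Misreported intervals are mentioned in \cite{sun}, but none of its proofs treats them.) Fix the other bids, and let $q_i(u)$ be the probability that $i$ wins with bid $u$. A method is \emph{bid monotone} if every such $q_i$ is nondecreasing. An auction is \emph{truthful in expectation} if bidding $v_i$ always maximizes expected utility, and \emph{individually rational} if that utility is nonnegative.

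Each objective defines a set $\R'$ of participants and weights $w_i\ge0$. The weight of an allocation is the total weight of its winners.

\emph{\textbf{Social efficiency:}} Everyone participates, and $w_i=b_i$.

\emph{\textbf{Revenue:}} The valuations are independent. Each has a finite mean and a known distribution $F_i$, supported on an interval with positive density $f_i$. We assume regularity: the virtual valuation
\[
\phi_i(u)=u-\frac{1-F_i(u)}{f_i(u)}
\]
is nondecreasing. We put $\phi_i=-\infty$ below the support and allow no bids above it. Given a virtual reserve price $\eta\ge0$ per unit time, request $i$ participates if $\phi_i(b_i)\ge\eta t_i$, and then $w_i=\phi_i(b_i)$.

Like \cite{sun}, we use Myerson's theorem \cite{myerson}. It says that a bid-monotone auction is truthful in expectation if buyer $i$ pays, in expectation,
\begin{equation}\label{eq:myerson}
b_iq_i(b_i)-\int_0^{b_i}q_i(u)\,du .
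\end{equation}
In the revenue setting, its expected revenue then equals the expected total virtual valuation of its winners. For every individually rational auction that is truthful in expectation, the latter quantity is an upper bound on expected revenue.

Running times count arithmetic operations, evaluations of $\phi_i$ and uniform draws from $[0,1)$. A linear program with matrix entries in $\{0,\pm1\}$ takes polynomially many operations \cite{tardos}.

\section{A Truthful Spectrum Auction Framework}\label{sec:frame}

Any bid-monotone method with computable winning probabilities gives an auction. Run the method, draw an independent uniform $\theta\in[0,1)$, and, following \cite{aptt}, charge each winner
\begin{equation}\label{eq:pay}
p_i=b_i\left(1-\frac{q_i(\theta b_i)}{q_i(b_i)}\right).
\end{equation}
Losers pay nothing. Monotonicity gives $0\le p_i\le b_i$. Multiplying by $q_i(b_i)$ and averaging over $\theta$ gives \eqref{eq:myerson}.

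Monotonicity will come from a standard exchange argument. For a nonnegative matrix $x=(x_{ij})$ with rows in $\R'$, write $x_i=\sum_jx_{ij}$ and $w(x)=\sum_{i\in\R'}w_ix_i$. Put $x_i=0$ for $i\notin\R'$.

\begin{lemma}\label{lem:mono}
Let $P$ be a set of such matrices that depends on the bids only through $\R'$. Let $x$ maximize $w(x)$ over $P$, with ties broken by a fixed function of $\R'$ and $w$. Then $x_i$ is nondecreasing in $b_i$.
\end{lemma}
\begin{IEEEproof}
Raise $b_i$, and let $w',x'$ be the new weights and solution. The claim is clear if $i$ did not participate before, or if $w_i'=w_i$. Otherwise $P$ is unchanged and $w_i'>w_i$. Adding $w(x)\ge w(x')$ and $w'(x')\ge w'(x)$ gives $(w_i'-w_i)(x_i'-x_i)\ge0$.
\end{IEEEproof}

\section{Allocation Mechanisms with Ratio $1-1/e$}\label{sec:alloc}

\subsection{The Optimal Channel Allocation}

Let $N_j[i]$ consist of $i$ and the participants that conflict with $i$ on channel $j$. The benchmark $\OPT$ is the maximum of $w(x)$ subject to
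\begin{equation}\tag*{IP(1)}
\begin{cases}
x_{ij}\in\{0,1\},\quad x_{ij}\le c_{ij},\quad x_i\le1,\\[2pt]
\sum_{k\in N_j[i]:\ t\in I_k}x_{kj}\le1,
\end{cases}
\end{equation}
for all $i\in\R'$, channels $j$ and times $t$. The program in \cite{sun} also has a binary variable for each request, channel and time slice. Its duration constraint forces these to equal $x_{ij}$ inside $I_i$, and outside $I_i$ they may be set to zero. Eliminating them leaves the form above.

Every solution of IP(1) is conflict-free. The converse can fail, because IP(1) also keeps two simultaneous requests off the same channel when both conflict with a third. The next theorem explains why the guarantee has to involve both notions. It is not used in the later proofs.

\begin{theorem}\label{th:hard}
For arbitrary conflict graphs and any constant $\gamma>0$, it is NP-hard to find (a) a conflict-free allocation with at least $\gamma$ times the best conflict-free weight, or (b) a solution of IP(1) with weight at least $\gamma\,\OPT$.
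\end{theorem}
\begin{IEEEproof}
Maximum independent set is NP-hard to approximate within any constant factor \cite{zuck}. Given a graph $H$, use one channel, licensed everywhere, and one common interval. For (a), take $H$ as the conflict graph, with unit weights. For (b), also subdivide each edge by a request of weight zero. The sets of original vertices that can win in IP(1) are then exactly the independent sets of $H$.
\end{IEEEproof}

Every graph occurs in the Area model when regions may be disconnected: take disjoint disks for the vertices and edges, and give each vertex its own disk and those of its edges.

\subsection{$(1-1/e)$-Approximation Methods}

Let $W$ be the maximum of $w(x)$ subject to
\begin{equation}\tag*{LP(A)}
\begin{cases}
0\le x_{ij}\le c_{ij},\quad x_i\le1,\\[2pt]
\sum_{k\in N_j[i]:\ k\le i}x_{kj}\le1,
\end{cases}
\end{equation}
for all $i\in\R'$ and all $j$. This program has $O(nm)$ variables and constraints. If $k\in N_j[i]$ and $k\le i$, then $a_i\in I_k$. So the last constraint follows from that of IP(1) at $t=a_i$, and
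\[
W\ge\OPT .
\]

\subsubsection{Randomized Rounding}
We regard $[0,1)$ as the supply of tickets for each channel.

\begin{algorithm}
\caption{One lottery per channel}\label{alg}
\begin{algorithmic}[1]
\STATE Find an optimal solution $x$ of LP(A) with a fixed deterministic solver.
\FOR{each channel $j$, and each $i\in\R'$ in increasing order}
\STATE Let $T_{ij}$ be the leftmost part, of total length $x_{ij}$, of
\[
[0,1)\setminus\bigcup\{T_{kj}:k\in N_j[i],\ k<i\}.
\]
\ENDFOR
\STATE Draw $U_1,\dots,U_m\in[0,1)$ uniformly and independently.
\STATE Give each $i\in\R'$ the first channel $j$ with $U_j\in T_{ij}$, if there is one.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:round}
Algorithm~\ref{alg} runs in polynomial time and returns a conflict-free allocation. Participant $i$ wins with probability
\[
g_i=1-\prod\nolimits_j(1-x_{ij})\ge\alpha x_i .
\]
Hence the expected weight is at least $\alpha W\ge\alpha\,\OPT$.
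\end{theorem}
\begin{IEEEproof}
By the last constraint of LP(A), the sets removed in step~3 have total length at most $1-x_{ij}$, so $T_{ij}$ exists. Taking the leftmost part creates at most one new endpoint. Thus for each channel, $[0,1)$ is cut into at most $n+1$ half-open intervals, called \emph{cells}, and each $T_{ij}$ is a union of cells. This gives the running time.

Requests that conflict on $j$ hold disjoint tickets for $j$, and $T_{ij}$ is empty if $c_{ij}=0$. So the output is a conflict-free allocation. Finally, the draws are independent, so
\[
g_i=1-\prod\nolimits_j(1-x_{ij})\ge1-(1-x_i/m)^m\ge\alpha x_i .
\]
The first inequality is the AM--GM inequality. The second holds because $z\mapsto1-(1-z/m)^m$ is concave on $[0,1]$, with values $0$ and $\alpha$ at the endpoints.
\end{IEEEproof}

\subsubsection{Deterministic Methods}
The only random choices are the $m$ draws, and they can be fixed one at a time.

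\begin{theorem}\label{th:det}
A conflict-free allocation of weight at least $\alpha\,\OPT$ can be found in deterministic polynomial time.
\end{theorem}
\begin{IEEEproof}
Given $U_1,\dots,U_h$, the expected weight is
\[
\sum_{i\in\R'}w_i\Bigl(1-\prod_{j\le h}\mathbf 1[U_j\notin T_{ij}]\prod_{j>h}(1-x_{ij})\Bigr).
\]
For $h<m$, this is a weighted average of the values obtained by also fixing $U_{h+1}$ in one of its at most $n+1$ cells. Choose the best cell and continue. The value starts at $\alpha W$ or more and never falls.
\end{IEEEproof}

We do not claim that this method is monotone. In a special case, grid shifting \cite{hm} gives a deterministic method that is, with ratio $2/3>1-1/e$. The case covers the experiments of \cite{sun}, which use three channels of equal radius. The main result does not depend on it.

\begin{theorem}\label{th:point}
In the Point model, let $\rho=\max_jR_j/\min_jR_j$. A deterministic bid-monotone method finds, in time $(n+1)^{O(m\rho^2)}$, a conflict-free allocation with at least $2/3$ of the best conflict-free weight, and hence at least $\frac23\OPT$.
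\end{theorem}
\begin{IEEEproof}
Scale so that $\max_j2R_j=1$. For $h=0,\dots,5$, let $\R_h$ contain the participants whose location $(\xi,\zeta)$ has $\lfloor\xi\rfloor\not\equiv h$ and $\lfloor\zeta\rfloor\not\equiv h\pmod 6$. Output a heaviest conflict-free allocation whose winners all lie in a single $\R_h$. This is monotone by Lemma~\ref{lem:mono}. Each participant lies in at least four of the six sets. Restricting a best allocation to each set and averaging gives the ratio.

It remains to compute the output. The locations of $\R_h$ lie in $5\times5$ squares at distance at least $1$ from one another, so the squares can be solved separately. In one square, simultaneous users of a channel are centers of disjoint open disks of radius $1/(2\rho)$ inside a $6\times6$ square. There are therefore at most $46\rho^2$ of them.

Scan the requests of the square in order, trying rejection and each permissible channel. After request $i$, call the \emph{state} the list of winners $k\le i$ with $a_i\in I_k$, together with their channels. The other winners so far cannot conflict with later requests. So it suffices to keep a heaviest partial allocation for each of the at most $(n+1)^{46m\rho^2}$ states.
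\end{IEEEproof}

\subsubsection{Truthful in Expectation}
We return to the general model. The auction runs Algorithm~\ref{alg}, keeps each winner $i$ with probability $\alpha x_i/g_i$ using a fresh coin, and charges those kept according to \eqref{eq:pay}.

\begin{theorem}[Main result]\label{th:main}
With only valuations private, this auction is conflict-free, bid monotone and truthful in expectation. It runs in polynomial time, including payments, and every winner pays between $0$ and its bid. Under truthful bidding:
\begin{enumerate}
\item with social efficiency as the objective, the expected social efficiency is at least $\alpha\,\OPT\ge(1-1/e)\OPT$;
\item with revenue as the objective and independent regular valuations, the expected revenue is at least $\alpha\,\mathbb E[\OPT]$. This is at least $\alpha$ times the expected revenue of any individually rational, truthful-in-expectation auction whose outcomes satisfy IP(1).
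\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{th:round}, $\alpha x_i/g_i$ is a probability whenever $i$ can win. Dropping winners creates no conflict. Each request now wins with probability exactly
\[
q_i=\alpha x_i ,
\]
which is nondecreasing in $b_i$ by Lemma~\ref{lem:mono}. Section~\ref{sec:frame} therefore gives truthfulness and the bounds on payments. Each payment needs one more solution of LP(A), with $b_i$ replaced by $\theta b_i$, so at most $n+1$ programs are solved.

The expected weight is $\sum_iw_iq_i=\alpha W\ge\alpha\,\OPT$, which proves 1). For 2), weight is total virtual valuation. By Myerson's theorem our expected revenue is $\alpha\,\mathbb E[W]$, while that of the competing auction is at most $\mathbb E[\OPT]$.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:ex}

The relaxation LP(2) of \cite{sun} lets a request's share vary from slice to slice, and credits the request with the fraction of its interval that it receives. Two examples show that this is too generous. Both have one channel and one licensed location.

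First, take unit weights and intervals $[0,2^i)$ for $i=1,\dots,n$. Giving $[2^{i-1},2^i)$ to request $i$ shows that LP(2) has value at least $n/2$. A conflict-free allocation has at most one winner. So no rounding retains a constant fraction of LP(2), contrary to Theorem~2 of \cite{sun}.

Second, take intervals $[0,7)$, $[0,4)$ and $[3,7)$ with weights $5$, $3$ and $3$. They conflict pairwise, and $\OPT=5$. The first earns $5/7$ per unit time. The other two earn $3/4$ and together cover $[0,7)$, so every optimum of LP(2) gives the first request nothing. The rounding procedure of \cite{sun}, DCA and MDCA as listed (its Algorithms~2 and~3), and CATE select only requests with a positive share in that optimum. They therefore obtain at most
\[
3<(1-1/e)\cdot5 .
\]
In contrast, LP(A) contains the constraint $x_1+x_2+x_3\le1$, and our auction selects the first request with certainty.

\section{Literature Review}\label{sec:lit}

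The model, the benchmark, the scan by arrival time and the plan of rounding and derandomizing come from \cite{sun}. That paper also writes down the product formula of Theorem~\ref{th:round}, but does not construct a rounding for which it holds. The estimate applied to the product is familiar from Goemans and Williamson \cite{gw}.

The closest rounding arguments concern interval scheduling. Bar-Noy et al.\ \cite{bgns} split a fractional schedule into feasible ones by greedy coloring in order of starting time, and our tickets are such a coloring. Choosing one feasible set independently for each machine gives $1-1/e$ in Bhatia et al.\ \cite{bcfn}, and in Fleischer et al.\ \cite{fgms} by way of an exponentially large configuration program. Constraints over the earlier neighbors of a vertex were used for spectrum auctions by Hoefer et al.\ \cite{hkv}, building on an ordering parameter studied in \cite{akc}.

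Lavi and Swamy \cite{ls} obtain exact winning probabilities through the ellipsoid method, and both \cite{sun} and \cite{hkv} follow them. Fadaei and Bichler \cite{fb} avoid that step for generalized assignment by approximate convex optimization, with a small loss in both ratio and truthfulness. We use the older device of Archer et al.\ \cite{aptt}, who discard winners to correct their probabilities and compute payments from a random lower bid. A general account of such discarding is given in \cite{fadaei}. Deterministic monotone methods based on greedy packing were studied by Chekuri and Gamzu \cite{cg}.

\section{Conclusion}\label{sec:con}

One small linear program, one lottery per channel and one coin per winner give a conflict-free auction that is truthful in expectation and attains, in expectation, $1-1/e$ of the optimum of IP(1). We leave two questions open. The first is whether a deterministic bid-monotone method attains this ratio in polynomial time in the general model. The second is whether the ratio survives when buyers can also misreport their intervals.

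\end{document}
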